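\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mx}{\mathcal{M}(\mathcal{X})}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\y}{\bm{y}}
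\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case Oracle Cost of Decoupling\\ in Gridless Sparse-plus-Smooth Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a measure superposed on a smooth background, by least squares with a total-variation penalty and a Hilbert penalty. Jarret and Fageot showed that the background can be eliminated by whitening the data, and observed that this speeds up the reconstruction. We ask how large the gain can be off the grid, and what must be paid for it.

We count separately the calls to the foreground operator, the calls to the background operator, and the whitening solves. For an unrestricted number of continuous measurement functionals, we determine the best worst-case optimization error up to universal constants. The lower bound holds for all randomized methods, even those that see the entire dual certificate. The matching method inserts one atom at a time. It requires the background budget to cover roughly one iterative linear solve.

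In this model, the $1/N$ rate of Frank--Wolfe cannot be accelerated. Beating a non-decoupled solver in foreground calls, by more than a universal factor, raises the background work from order $\log(1/\varepsilon)$ to order $1/\varepsilon$ at accuracy $\varepsilon$. We also identify when decoupling pays without a precomputed inverse.
\end{abstract}

\section{Introduction}

\subsection{Composite problems and their decoupling}

We study the cost of separating point sources from a diffuse background, given measurements $\y\in\R^L$. A standard formulation \cite{DAU,JF} minimizes
\begin{equation}\label{eq:J}
\mathcal{J}(s,b):=\frac12\norm{\y-\bPhi s-\bPsi b}_2^2+\lambda_1\norm{s}_{\cB}+\frac{\lambda_2}{2}\norm{b}_{\cH}^2,
\end{equation}
with $\lambda_1,\lambda_2>0$. The foreground $s$ lies in a dual Banach space $\cB$ and the background $b$ in a Hilbert space $\cH$. The main example is the space $\cB=\mx$ of Radon measures with the total-variation (TV) norm. Throughout, $\cX$ is $[0,1]^d$ or $\R^d$.

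Jarret and Fageot \cite{JF} reduce \eqref{eq:J} to a problem in $s$ alone, in which the residual is weighted by the inverse of $\M=\I+\bPsi\bPsi^*/\lambda_2$. In finite dimension, the same elimination underlies the lava estimator \cite{lava}. In the experiments of \cite{JF}, which use a grid and a precompiled $\M^{-1}$, the decoupled solver is about six times faster than a joint one.

The reduction holds without a grid, and it is natural to try to push the gain further. Could a gridless solver be accelerated like the grid-based one? Could it apply $\M^{-1}$ only occasionally? Does any gain survive when $\M^{-1}$ is unavailable? We answer these questions in the worst case.

\subsection{From separate to competing complexities}

Consider first a problem with no background. Frank--Wolfe methods over measures have error $O(1/N)$ after $N$ steps \cite{BP,SFW}. The classical matching lower bounds \cite{Jaggi,LanLO} count atoms, and concern methods that obtain one atom per step. They do not cover a solver that inspects the whole certificate $\bPhi^*p$ and inserts many atoms, or a density. The information-based bounds of Guzm\'an and Nemirovski \cite{GN} use nonquadratic objectives, and those of Chizat \cite{Chizat} concern particular gradient methods.

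The distinction matters. For linear separability, Kornowski and Shamir \cite{KS} prove a deterministic lower bound of order $\varrho^{-2}$ at margin $\varrho$ when atoms are extracted one at a time. With products on both sides of the matrix, their bound is $\varrho^{-2/3}$, and faster methods do exist for dictionaries of moderate size. Randomized lower bounds for such games are studied in \cite{WF}. We know of no earlier $1/N$ bound for least squares over measures with two-sided access.

For problems with several oracles, sliding methods often attain the best count for every oracle at once. Examples include gradient sliding \cite{LanGS,LO}, conditional gradient sliding \cite{LZ}, two-block minimization \cite{KGM}, and bilinear saddle points \cite{KB}. These results measure each operator in a norm fixed in advance. Decoupling measures $\bPhi$ in a norm that depends on $\bPsi$, and we show that the counts then compete.

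\subsection{Contributions and outline}

Our main result, Theorem~\ref{th:main}, gives the minimax error over $\mx$, up to universal constants, as a function of three budgets. The worst case is taken over all $L$ and all continuous measurement functionals obeying given norm bounds. The lower bound holds for all budgets and all randomized methods. The upper bound needs a logarithmic minimum on the background budget and holds in every dual Banach space.

The main novelty is the lower bound. It uses a chain that the three oracles traverse at three different speeds, hidden along one branch of a tree of Gaussian decoys. The upper bound is a preconditioned form of Lan's gradient sliding \cite{LanGS}.

Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the theorem. Sections~\ref{sec:power} and~\ref{sec:benefits} draw its consequences. The two bounds are proved in the appendices.

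\section{Decoupled Problem and Access Model}\label{sec:model}

We write $\norm{p}_{\mathbf A}^2=\ip{p}{\mathbf Ap}$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\subsection{Reduction to a single component}

Let $\cB=\cA'$, let $\bPhi:\cB\to\R^L$ be given by $L$ elements of $\cA$, and let $\bPsi:\cH\to\R^L$ be bounded. For $\cB=\mx$ we have $\cA=\mathcal{C}_0(\cX)$. Set
\[
\T:=\bPsi\bPsi^*/\lambda_2,\qquad \M_t:=\I+\T/t\quad(t>0),\qquad \M=\M_1 .
\]
Thus $\M_t$ is the whitening matrix for the parameter $t\lambda_2$.

\begin{proposition}[Decoupling, {\cite[Theorem 1 and Appendix A]{JF}}]
For fixed $s$, the function $\mathcal{J}(s,\cdot)$ is minimized at $b=\lambda_2^{-1}\bPsi^*\M^{-1}(\y-\bPhi s)$, with value
\begin{equation}\label{eq:F}
F(s):=\frac12\norm{\y-\bPhi s}_{\M^{-1}}^2+\lambda_1\norm{s}_{\cB}.
\end{equation}
\end{proposition}

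We measure the error of a foreground $\widehat s$ by $F(\widehat s)-\min F$. This is at most $\mathcal{J}(\widehat s,b)-\min\mathcal{J}$ for every $b$, so our lower bounds also apply to the joint problem.

\subsection{Instances and methods}

The effect of whitening on the atoms is described by the function $t\mapsto\norm{\M_t^{-1/2}\bPhi}^2_{\cB\to\ell_2}$. Since $\M_t$ decreases with $t$ and $t\M_t$ increases, this function is nondecreasing, and becomes nonincreasing when divided by $t$. For $\kappa\ge1$, we call \emph{profile} any $\varphi:[1,\kappa]\to(0,\infty)$ with these two properties. Profiles are continuous.

Given $\kappa$, $\varphi$ and $R>0$, an instance of \eqref{eq:J} is \emph{admissible} if $F$ has a minimizer of norm at most $R$ and
\begin{equation}\label{eq:class}
\norm{\T}\le\kappa,\qquad \norm{\y}^2_{\M^{-1}}\le\varphi(1)R^2,\qquad \norm{\M_t^{-1/2}\bPhi}^2\le\varphi(t)\quad(1\le t\le\kappa).
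\end{equation}
The second condition can always be met by enlarging $R$. Neither $L$ nor $\cH$ is restricted. The value $\varphi(1)$ bounds the squared norm of the whitened operator. Since $\M_\kappa\preceq2\I$, the value $2\varphi(\kappa)$ bounds that of $\bPhi$.

A \emph{method} knows the spaces and $\y,\lambda_1,\lambda_2,\kappa,\varphi,R$. It returns $\widehat s\in\cB$ after making, adaptively and in any order, at most
\begin{itemize}
\item $N_1\ge1$ \emph{foreground calls}, either forward, $s\mapsto\bPhi s$, or adjoint, $p\mapsto\bPhi^*p\in\cA$;
\item $N_2\ge1$ \emph{background products}, $b\mapsto\bPsi b$ or $p\mapsto\bPsi^*p$;
\item $N_3\ge0$ \emph{solves}, $p\mapsto\M_t^{-1}p$, each with a $t>0$ of its choice.
\end{itemize}
Queries and output are arbitrary measurable functions of past answers and a random seed. Answers are exact. All other computation is free, including the maximization of a certificate. We denote by $\cE(N_1,N_2,N_3)$ the infimum over methods of the supremum over admissible instances of the expected error.

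\section{Complexity Theorem for Composite Problems}\label{sec:main}

\subsection{Main theorem}

We define the effective number of iterations
\begin{equation}\label{eq:nu}
\nu:=1+\underbrace{\frac{\varphi(1)}{\varphi(\kappa)}N_1}_{\text{no decoupling}}
+\underbrace{\max_{1\le t\le\kappa}\frac{\varphi(1)}{\varphi(t)}\min\Big\{N_1,\,N_2\sqrt{t/\kappa}\Big\}}_{\text{whitening by products}}
+\underbrace{\min\{N_1,N_3\}}_{\text{whitening by solves}} .
\end{equation}

\begin{theorem}\label{th:main}
Let $\kappa\ge1$ and $R>0$, and let $\varphi$ be any profile.
\begin{enumerate}
\item For $\cB=\mx$ and all budgets,
\[
\cE(N_1,N_2,N_3)\ \ge\ c\,\frac{\varphi(1)R^2}{\nu}.
\]
\item For every dual Banach space $\cB$, if
\begin{equation}\label{eq:log}
N_2\ge C\sqrt{\kappa}\,\log(1+N_1),
\end{equation}
then a deterministic method has error at most $C\varphi(1)R^2/\nu$ on every admissible instance. It uses $\bPhi$ only to find an element of the unit ball maximizing a certificate, and to measure that element.
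\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. The right-hand side of \eqref{eq:log} is the usual cost of one iterative solve with $\M$ to relative accuracy $1/N_1$.

Each labelled term of \eqref{eq:nu} corresponds to a strategy. The first never whitens the atoms. The second whitens each atom approximately, for the larger parameter $t\lambda_2$, at the price of $O(\sqrt{\kappa/t})$ products. The third spends one solve per atom. All three minimize the original objective. Under \eqref{eq:log}, no mixture, warm start or randomization improves on the best of them by more than a constant factor in the worst case.

\subsection{Absence of acceleration for the TV norm}

Since $\nu\le4N_1$, no amount of background work gives a worst-case error below $c\varphi(1)R^2/N_1$. This has a single-component counterpart.

\begin{corollary}[Single-component lower bound]\label{cor:single}
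Let $R>0$. For every randomized method making $N\ge1$ calls to $\bPhi$ or $\bPhi^*$, there is a problem
\[
\min_{s\in\mx}\ \frac12\norm{\y-\bPhi s}_2^2+\lambda_1\norm{s}_{\mathcal M},
\]
with $\norm{\bPhi}\le1$, $\norm{\y}_2\le R$ and a minimizer of norm at most $R$, on which the expected error is at least $cR^2/N$.
\end{corollary}

\begin{proof}
Take $\kappa=1$ and $\varphi=1$. The instances of Appendix~\ref{app:lower} then have $q=\ell=1$, hence $\bPsi=0$.
\end{proof}

This is consistent with the $1/N^2$ rate of accelerated methods on a grid, whose constant depends on the grid.

\begin{remark}
The difficulty does not come from weak regularization or from a dense solution. In the hard instances, $\lambda_1$ is between $0.49$ and $0.51$ times the maximum value $\lambda_{1,\max}=\norm{\bPhi^*\M^{-1}\y}_\infty$ of \cite{JF}, and the output of the method is compared with a single Dirac mass.
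\end{remark}

\section{Application to Power-Law Profiles}\label{sec:power}

\subsection{Profile of the Gaussian model}

The deconvolution model of \cite{JF} has a Gaussian blur of width $\sigma$ and a Gaussian reproducing kernel of width $\sigma_0$. Its background is synthesized at width $\sigma_{\mathrm t}=(\sigma^2+\sigma_0^2)^{1/2}$. To see which profiles are natural, idealize the samples as a function in $L_2(\R^d)$.

Then $\T$ is the Fourier multiplier $\kappa e^{-v}$, where $v=(\sigma^2+\sigma_0^2/2)|\omega|^2$ and $\kappa=1/\lambda_2$, which we assume to be at least $1$. The squared norm of a whitened atom is proportional to
\[
\int_0^\infty\frac{e^{-\gamma v}\,v^{d/2-1}}{1+(\kappa/t)e^{-v}}\,\mathrm{d}v,\qquad \gamma:=\frac{2\sigma^2}{\sigma^2+\sigma_{\mathrm t}^2}\in(0,1).
\]
Apart from the power of $v$, the integrand decays exponentially on both sides of $v=\log(\kappa/t)$. The integral is therefore of order $(t/\kappa)^\gamma(1+\log(\kappa/t))^{d/2-1}$, with constants depending on $d$ and $\gamma$. This is a power law up to a logarithmic factor, which is absent for $d=2$.

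\subsection{A threshold at exponent one half}

\begin{corollary}[Methods without solves]\label{cor:power}
Let $\cB=\mx$ and $\varphi(t)=\varphi(1)t^\gamma$ with $0\le\gamma\le1$. Assume \eqref{eq:log} and $N_1\le N_2\le\sqrt\kappa N_1$. Then
\[
\cE(N_1,N_2,0)\asymp\varphi(1)R^2\times
\begin{cases}
\kappa^{\gamma}\big/\big(N_1^{1-2\gamma}N_2^{2\gamma}\big)&\text{if }\gamma\le1/2,\\[2pt]
\sqrt\kappa\big/N_2&\text{if }\gamma\ge1/2.
\end{cases}
\]
\end{corollary}

\begin{proof}
The maximum in \eqref{eq:nu} dominates the other terms. It may be restricted to $t\le\kappa N_1^2/N_2^2$, where its argument is $N_2\kappa^{-1/2}t^{1/2-\gamma}$. It is attained at the right endpoint if $\gamma\le1/2$, and at $t=1$ if $\gamma\ge1/2$.
\end{proof}

In this range of budgets, partial whitening is optimal below the threshold. Above it, one should whiten fully, even if part of the foreground budget stays unused. For the Gaussian exponent, $\gamma>1/2$ means $\sigma_{\mathrm t}<\sqrt3\,\sigma$.

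\begin{remark}
The lower bound is a worst case over all operators with a given profile. It does not say that Gaussian deconvolution itself is this hard, since a solver may exploit the explicit form and the smoothness of the kernel.
\end{remark}

\section{Benefits and Limits of Decoupling}\label{sec:benefits}

In this section $\cB=\mx$, and the target error $\varepsilon$ is small enough in terms of $\kappa$, $\varphi$ and $R$.

\subsection{Compared to a non-decoupled solver}

Without whitening, $O(\varphi(\kappa)R^2/\varepsilon)$ calls suffice. The next result gives the optimal counts.

\begin{corollary}[Total cost]
The least $N_1+N_2+N_3$ for which $\cE\le\varepsilon$ is, up to universal constants,
\[
\frac{R^2}{\varepsilon}\,\varphi(1)\quad\text{if solves are allowed},\qquad
\frac{R^2}{\varepsilon}\min_{1\le t\le\kappa}\varphi(t)\sqrt{\kappa/t}\quad\text{if }N_3=0.
\]
\end{corollary}

\begin{proof}
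Apply Theorem~\ref{th:main} to the budgets $(N,N,N)$ and $(N,N,0)$. Condition \eqref{eq:log} holds for large $N$.
\end{proof}

With solves at unit cost, the gain from decoupling is thus of order $\varphi(\kappa)/\varphi(1)$. For a power law, it is $\kappa^\gamma$ with solves and $\kappa^{\max\{\gamma-1/2,\,0\}}$ without them.

\subsection{Compared to occasional whitening}

Conditional gradient sliding uses $O(1/\varepsilon)$ atom searches but only $O(1/\sqrt\varepsilon)$ gradients \cite{LZ}. One might hope to keep the gain of decoupling with as few solves. This is impossible.

\begin{corollary}[No amortization]
The error $\cE\le\varepsilon$ is reached with $N_1=O(\varphi(\kappa)R^2/\varepsilon)$, $N_2=O(\sqrt\kappa\log N_1)$ and $N_3=0$. On the other hand,
\[
\cE\le\varepsilon\quad\text{and}\quad N_1\le c\,\frac{\varphi(\kappa)R^2}{\varepsilon}\qquad\Longrightarrow\qquad N_2+N_3\ge c\,\frac{\varphi(1)R^2}{\varepsilon}.
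\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main}, noting that $0\le\nu-N_1\varphi(1)/\varphi(\kappa)\le1+N_2+N_3$.
\end{proof}

\section{Conclusion}

We determined the worst-case oracle complexity of sparse-plus-smooth problems over measures, up to constants, for unrestricted $L$ and under condition \eqref{eq:log}. When solves have unit cost, decoupling and inserting one atom at a time is optimal. The gain requires background work that grows like $1/\varepsilon$.

Our hard instances use many measurements and highly oscillatory functionals. The trade-off for bounded $L$, or under a regularity bound on the functionals, is left open. So is the sharp rate when \eqref{eq:log} fails.

\appendix

\section{Proof of the Lower Bound in Theorem~\ref{th:main}}\label{app:lower}

Chains in which one oracle advances more slowly than another are used in distributed optimization \cite{Scaman}. Random rotations reduce matrix--vector algorithms to Krylov methods in \cite{Chewi,DEM,Shamir}, and likelihood ratios for a planted rank-one matrix are used in \cite{SER}. We borrow these three ideas. The TV norm is not rotation invariant, so on the foreground side we hide the chain in a tree instead.

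By rescaling, we assume $\varphi(1)=R=1$. Define
\begin{gather*}
t_*:=\min\big\{\kappa,\max\{1,\kappa N_1^2/N_2^2\}\big\},\qquad q:=\lfloor\varphi(t_*)\rfloor,\qquad \ell:=\Big\lfloor\min_{1\le t\le t_*}\varphi(t)\sqrt{\kappa/t}\Big\rfloor,\\
n:=2+\big\lceil\min\{N_1,\ 2N_1/q+2N_2/\ell+N_3\}\big\rceil .
\end{gather*}
Both $q$ and $\ell$ are at least $1$. We have
\begin{equation}\label{eq:nnu}
n+1\le12\nu .
\end{equation}
Indeed, if $N_2\ge\sqrt\kappa N_1$, then $\nu\ge1+N_1$, which suffices. Otherwise $N_2\sqrt{t/\kappa}\le N_1$ for $t\le t_*$, so that $N_2/\ell\le2\nu$. Moreover, either $t_*=\kappa$ or $N_2\sqrt{t_*/\kappa}=N_1$, so that $N_1/q\le2\nu$. Hence $n+1\le4+8\nu+\min\{N_1,N_3\}\le12\nu$.

\subsection{A chain with three speeds}

Let $r=1+nq\ell$ and $E=\R^r$, with basis $e_0,\dots,e_{r-1}$. Split the coordinates $1,\dots,r-1$ into $n$ consecutive \emph{blocks} of length $q\ell$. Split each block in two ways: into $q$ consecutive \emph{cells} of length $\ell$, and into $\ell$ consecutive \emph{groups} of length $q$. Number the cells $C_1,\dots,C_m$ from left to right, with $m=nq$, and set
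\[
z_j:=\sqrt{q/\ell}\;\one_{C_j}\quad(1\le j\le m),\qquad z_{m+1}:=0,\qquad d_j:=z_{j+1}-z_j .
\]

We define a block-diagonal matrix $\B$ on $E$, which is zero on coordinate $0$. Within a block, let $\bar p$ replace $p$ on the $i$-th group by its mean $\bar p_i$. Let $\nabla\bar p$ equal $\bar p_{i+1}-\bar p_i$ on group $i<\ell$, and $0$ on group $\ell$. Set
\[
\B^\top p:=\frac{\sqrt\kappa}{2}\,(p-\bar p+\nabla\bar p),\qquad \M_t^\circ:=\I+\B\B^\top/t .
\]
The entries of $\B$ only connect coordinates at distance less than $2q$.

\begin{lemma}\label{lem:chain}
We have $\norm{\B}^2\le\kappa$, and $\norm{e_0+z_j}^2_{(\M_t^\circ)^{-1}}\le15\varphi(t)$ for all $j$ and all $t\in[1,\kappa]$.
\end{lemma}

\begin{proof}
We work in one block. The vectors $p-\bar p$ and $\nabla\bar p$ are orthogonal, and $\norm{\nabla\bar p}\le2\norm{\bar p}$. Hence
\[
\norm{\B^\top p}^2=\frac\kappa4\big(\norm{p-\bar p}^2+\norm{\nabla\bar p}^2\big)\le\kappa\norm{p}^2 .
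\]
The vector $e_0$ contributes $1\le\varphi(t)$ to the second bound. For $t\ge t_*$, the contribution of $z_j$ is at most $\norm{z_j}^2\le q\le\varphi(t)$. Now let $t\le t_*$. By Cauchy--Schwarz,
\[
\max_i\bar p_i^2\le\frac1\ell\sum_i\bar p_i^2+\sum_{i<\ell}|\bar p_{i+1}^2-\bar p_i^2|\le\frac{\norm{p}^2}{q\ell}+\frac2q\norm{p}\,\norm{\nabla\bar p}.
\]
Since $\norm{z_j}_2^2\le q$ and $\norm{z_j}_1^2\le q\ell$, we obtain
\begin{align*}
\ip{z_j}{p}^2&\le2q\norm{p-\bar p}^2+2q\ell\max_i\bar p_i^2
\le\frac{8q}{\kappa}\norm{\B^\top p}^2+2\norm{p}^2+\frac{8\ell}{\sqrt\kappa}\norm{p}\,\norm{\B^\top p}\\
&\le\Big(\frac{8qt}{\kappa}+2+4\ell\sqrt{t/\kappa}\Big)\norm{p}^2_{\M_t^\circ}.
\end{align*}
Here $qt/\kappa\le\varphi(t_*)t/t_*\le\varphi(t)$ and $\ell\sqrt{t/\kappa}\le\varphi(t)$. The bracket is thus at most $14\varphi(t)$, and duality concludes.
\end{proof}

\subsection{The random instance}

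All the quantities above stay fixed while an integer $D$ tends to infinity. Set
\[
L:=rD,\qquad J:=L^3,\qquad\delta:=\frac1{64(n+1)},\qquad\tau^2:=\frac{\delta^2}{4mL}.
\]
Identify $\R^L$ with $E\otimes\R^D$ and fix a unit vector $u_0\in\R^D$. Let $\U$ be a Haar orthogonal matrix on $\R^L$, and write $\widetilde v:=\U(v\otimes u_0)$ for $v\in E$.

Consider the $J$-ary tree of depth $m$. The ancestor of a leaf $x$ at level $j$ is denoted $x|j$. Draw a uniform branch $\omega_1,\dots,\omega_m$ from the root $\omega_0$. For $1\le j\le m$, draw $\G_j\in\R^{L\times J^j}$ with independent $\mathcal N(0,\tau^2)$ entries and one column per node of level $j$. These draws and $\U$ are independent. With $\one_v$ the basis vector of node $v$, define
\begin{equation}\label{eq:columns}
\X_j:=\G_j+\widetilde d_j\one_{\omega_j}^\top,\qquad
c_x:=\widetilde e_0+\widetilde z_1+\sum_{j=1}^m\X_j\one_{x|j}\quad\text{for each leaf }x.
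\end{equation}
If $x$ follows the planted branch for exactly $i$ levels, the sum telescopes:
\[
c_x=\widetilde e_0+\widetilde z_{i+1}+g_x,\qquad g_x\sim\mathcal N(0,m\tau^2\I).
\]
Only the planted leaf $\omega_m$ has $z_{i+1}=0$. By Gaussian concentration, the event $\mathcal G=\{\max_x\norm{g_x}\le\delta\}$ has probability at least $1-J^me^{-L/2}$, which tends to $1$.

Fix functions $\psi_x\in\mathcal C_0(\cX)$, one per leaf, with disjoint supports, values in $[0,1]$ and maximum $1$. The instance has $\cH=\R^L$ and
\[
\bPhi s:=\frac14\sum_x\ip{\psi_x}{s}\,c_x,\qquad\bPsi:=\U(\B\otimes\I)\U^\top,\qquad\y:=\frac14\widetilde e_0,\qquad\lambda_1:=\frac1{32},\qquad\lambda_2:=1.
\]
For $a_x=\ip{\psi_x}{s}$ we have $\norm{a}_1\le\norm{s}$, and every vector $a$ is obtained with equality from a sum of Dirac masses. Therefore $16F(s)\ge\mathsf F(a)$ and $16\min F=\min\mathsf F$, where
\[
\mathsf F(a):=\frac12\Big\lVert\widetilde e_0-\sum_xa_xc_x\Big\rVert^2_{\M^{-1}}+\frac12\norm{a}_1 .
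\]

On $\mathcal G$ the instance is admissible. Indeed, Lemma~\ref{lem:chain} and $(\sqrt{15}+\delta)/4\le1$ give \eqref{eq:class}, and $\mathsf F(0)=1/2$ forces minimizers to have norm at most $1$. We also have $|16\lambda_{1,\max}-1|\le\delta$.

\begin{lemma}\label{lem:gap}
On $\mathcal G$ and for large $D$, every $a$ with $|a_{\omega_m}|\le\norm{a}_1/\sqrt J$ satisfies $\mathsf F(a)-\min\mathsf F\ge4\delta$.
\end{lemma}

\begin{proof}
The choice $a=\frac12\one_{\omega_m}$ gives $\min\mathsf F\le\frac18(1+\delta)^2+\frac14\le\frac38+\delta$. If $\norm a_1>1$, then $\mathsf F(a)>\frac12$ and we are done. Assume $\norm a_1\le1$.

Let $u\in E$ equal $0$ on coordinate $0$ and $(q\ell)^{-1/2}$ elsewhere. Then $\B^\top u=0$, $\norm u^2=n$, and $\ip u{z_j}=1$ for $j\le m$. Put $\theta=1/(2n+2)$ and $p=(\frac12+\theta)e_0-\theta u$. We have $\norm{\widetilde p}_{\M}=\norm p\le1$. The product $\ip p{e_0+z_j}$ equals $\frac12$ for $j\le m$, and $\frac12+\theta$ for $j=m+1$. The inequality $\frac12\norm w^2_{\M^{-1}}\ge\ip{\widetilde p}w-\frac12\norm{\widetilde p}^2_{\M}$ yields
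\[
\mathsf F(a)\ge\frac12+\theta-\frac12\norm p^2-\theta|a_{\omega_m}|-\delta=\frac38+8\delta-\theta|a_{\omega_m}|-\delta .
\]
This is at least $\frac38+6\delta$ once $\theta/\sqrt J\le\delta$.
\end{proof}

\subsection{The planted leaf is not found}

We may assume that a method respects its budgets and returns an output on every sequence of answers, by stopping it and returning $0$ if necessary.

\begin{lemma}\label{lem:hide}
Let $\widehat a_x=\ip{\psi_x}{\widehat s}$. As $D\to\infty$, uniformly over deterministic methods with budgets $(N_1,N_2,N_3)$,
\[
\mathbb P\big(|\widehat a_{\omega_m}|\le\norm{\widehat a}_1/\sqrt J\big)\longrightarrow1 .
\]
\end{lemma}

We use three standard facts.
\begin{itemize}
\item[(F1)] Suppose a Gaussian vector $X$ with mean $\Delta$ and covariance $\tau^2\I$ is measured along adaptively chosen directions. After Gram--Schmidt, the measurement along a new unit direction $v$ is $\mathcal N(\ip\Delta v,\tau^2)$ given the past. Hence, if $\Pi$ projects onto the measured directions, the likelihood ratio of the answers against mean zero is $\exp\big(\tau^{-2}(\ip X{\Pi\Delta}-\frac12\norm{\Pi\Delta}^2)\big)$.
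\item[(F2)] After adaptive evaluations of a Haar orthogonal matrix and of its transpose, its conditional law is uniform among the orthogonal matrices consistent with these evaluations.
\item[(F3)] For $J$ independent samples of a law on $\R^L$, the probability that the empirical and true masses of some half-space differ by more than $\epsilon$ is at most $8(J+1)^{L+1}e^{-J\epsilon^2/32}$. This is the Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{DGL}.
\end{itemize}

\begin{proof}
Let $N=N_1+N_2+N_3$. We compare the true experiment with one in which each node of the branch is planted only when the method could first notice it.

\medskip\noindent\emph{Step 1: likelihood ratios.}
At an adjoint call $p$, we record $\X_j^\top p$ for all $j$. At a forward call $s$, we record $\X_j\mu_j$ for all $j$, where $\mu_j(v)=\sum_{x:\,x|j=v}\ip{\psi_x}s$. By \eqref{eq:columns}, these records and $\widetilde e_0+\widetilde z_1$ determine the true answers.

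At any time, let $\bP$ be the orthogonal projector onto the span of the adjoint queries already answered. Let $\bQ_j$ be the one onto the span of the vectors $\mu_j$ already used. The records measure $\X_j$ along the range of the Frobenius-orthogonal projector
\[
\Pi_j\X:=\bP\X+(\I-\bP)\X\bQ_j .
\]
For a node $v$ of level $j$, set $\Delta_v=\widetilde d_j\one_v^\top$ and
\[
\Lambda_j(v):=\exp\Big(\tau^{-2}\big(\ip{\X_j}{\Pi_j\Delta_v}-\tfrac12\norm{\Pi_j\Delta_v}_F^2\big)\Big).
\]
This depends only on the records and on $\widetilde d_j$.

Let $\mathbb P_0$ be the law under which $\X_j=\G_j$ for all $j$, the branch being drawn but not used. We apply (F1) conditionally on $\U$ and the branch. On the data formed by $\U$, the branch and the records, $\mathbb P$ has density $\prod_j\Lambda_j^{\rm end}(\omega_j)$ with respect to $\mathbb P_0$. The superscript refers to the end of the run.

\medskip\noindent\emph{Step 2: the frontier.}
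We attach to the run a coordinate $\xi$, initially $\ell$. All levels are initially \emph{closed}. We update them as follows.
\begin{itemize}
\item A background product increases $\xi$ by $2q$, stopping at the end of its current block.
\item A solve moves $\xi$ to the end of its current block.
\item Suppose an adjoint query is submitted while $\xi\in C_i$. We move $\xi$ to the end of $C_{i+1}$ and \emph{open} the closed levels $j\le i$ in increasing order. Only then is the query answered.
\item A forward call changes nothing.
\item After the output, we set $\xi=r-1$ and open the remaining levels in increasing order.
\end{itemize}
Before the output, $\xi\le\ell+2\ell N_1+2qN_2+q\ell N_3$, and $\xi$ lies in one of the first $N_1+1$ blocks. By the choice of $n$, it never enters block $n$. So the rules are well defined, and level $m$ is opened after the output.

Write $E_\xi=\operatorname{span}(e_0,\dots,e_\xi)$. When level $j$ is opened, $d_j\in E_\xi$. Every adjoint query answered earlier was submitted while $\xi\le(j-1)\ell$, and $d_j\perp E_{(j-1)\ell}$.

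\medskip\noindent\emph{Step 3: delayed planting.}
Call a leaf $v$ \emph{forbidden} if $|\widehat a_v|>\norm{\widehat a}_1/\sqrt J$. There are at most $\sqrt J$ such leaves. Other nodes are never forbidden.

We define a law $\mathbb Q$. Draw $\U$ and the $\G_j$ as before, and use $\X_j=\G_j$ while level $j$ is closed. At its opening, give each child $v$ of $\omega_{j-1}$ the weight
\[
w_j(v):=\Lambda_j^{\rm open}(v)\,\one\{v\text{ is not forbidden}\},\qquad Z_j:=\frac1J\sum_vw_j(v)>0,
\]
and draw $\omega_j$ with probability $w_j(v)/(JZ_j)$. From then on, use
\[
\X_j=\G_j+\Delta_{\omega_j}-\Pi_j^{\rm open}\Delta_{\omega_j}.
\]
Earlier records are unchanged, and new measurements have the same means as under $\mathbb P$.

Under $\mathbb P_0$, the branch is independent of the run, so it too can be drawn at the opening times. By (F1), the density of $\mathbb Q$ with respect to $\mathbb P_0$, on the same data as in Step 1, is
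\[
\prod_{j=1}^m\frac{w_j(\omega_j)}{Z_j}\cdot\frac{\Lambda_j^{\rm end}(\omega_j)}{\Lambda_j^{\rm open}(\omega_j)} .
\]
Comparing the two densities gives
\begin{equation}\label{eq:identity}
\mathbb P(\omega_m\text{ is not forbidden})=\mathbb E_{\mathbb Q}\Big[\prod_{j=1}^mZ_j\Big].
\end{equation}
As $m$ is fixed and $Z_j>0$, it suffices to prove that $\mathbb Q(Z_j<1-\epsilon)\to0$ for each $j$ and each $\epsilon>0$. We now work under $\mathbb Q$, fix $j$, and take $\bP$ and $\bQ_j$ at the opening of level $j$.

\medskip\noindent\emph{Step 4: earlier queries are almost orthogonal to $\widetilde d_j$.}
Under $\mathbb Q$, the run uses $\U$ in only two ways. It evaluates $\U$ on $E_\xi\otimes u_0$. It also applies operators $\U(\mathbf H\otimes\I)\U^\top$, with $\mathbf H\in\{\B,\B^\top,(\M_t^\circ)^{-1}\}$, by evaluating $\U^\top$ and then $\U$. We additionally evaluate $\U^\top$ at each adjoint query when it is submitted.

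Let $V\subset E\otimes\R^D$ be the subspace on which these evaluations have determined $\U$. Suppose $\U^\top$ is evaluated at a vector $p$. By (F2), the component of $\U^\top p$ orthogonal to $V$ is either zero or has a uniform direction in $V^\perp$. On an enlarged probability space, we can therefore write $\U^\top p\in V+\R\zeta$, where $\zeta$ is a standard Gaussian $r\times D$ matrix independent of the past. To construct $\zeta$, multiply that direction by an independent chi variable and add an independent Gaussian vector in $V$.

At most $N$ such matrices are used, and we draw extra ones to have exactly $N$. Let $S\subset\R^D$ be the span of their rows. Each $\mathbf H$ maps $E_\xi$ into the space given by the updated frontier. By induction, at all times,
\[
V\subset E_\xi\otimes u_0+E\otimes S .
\]
The subspace $S$ is spanned by $rN$ independent standard Gaussian vectors. Hence the norm $\eta$ of the projection of $u_0$ onto $S$ satisfies $\mathbb E\,\eta^2\le rN/D$.

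Let $p$ be a unit vector in the range of $\bP$. By Step 2, $\U^\top p=v\otimes u_0+h$ with $v\perp d_j$ and $h\in E\otimes S$. Then
\[
1\ge\norm v^2+\norm h^2-2\eta\norm v\norm h\ge(1-\eta^2)\norm h^2,\qquad|\ip p{\widetilde d_j}|\le\eta\norm{d_j}\norm h .
\]
Thus $\norm{\bP\widetilde d_j}\le2\eta\norm{d_j}$ whenever $\eta\le1/2$. Since $\tau^2D$ is constant, the variable
\[
\alpha:=\norm{\bP\widetilde d_j}/\tau
\]
is bounded in probability, uniformly in the method, as $D\to\infty$.

\medskip\noindent\emph{Step 5: the decoys mask the planted node.}
Write $\bP\widetilde d_j=\alpha\tau u$ with $u$ a unit vector, and set $x_v=\ip{\G_j\one_v}u/\tau$. The two terms of $\Pi_j\Delta_v$ are orthogonal, so that
\[
\log\Lambda_j^{\rm open}(v)=\alpha x_v-\frac{\alpha^2}2+\rho_v,
\]
where
\[
\rho_v:=\frac{\widetilde d_j^{\,\top}(\I-\bP)\G_j\bQ_j\one_v}{\tau^2}-\frac{\norm{(\I-\bP)\widetilde d_j}^2\,\norm{\bQ_j\one_v}^2}{2\tau^2}.
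\]

We first bound $\rho_v$. Orthonormalize the vectors $\mu_j$ in the order of the calls. Let $\mu$ be one of the resulting vectors, and let $\bP'$ be the adjoint projector at the time of that call. By (F1), $(\I-\bP')\G_j\mu$ is conditionally $\mathcal N(0,\tau^2(\I-\bP'))$. Since $\bP'\preceq\bP$, we get
\[
\mathbb E\norm{(\I-\bP)\G_j\bQ_j}_F^2\le NL\tau^2 .
\]
Also $\sum_v\norm{\bQ_j\one_v}^2\le N$, the sum being over the whole level. Let $\bar\rho$ be the average of $|\rho_v|$ over the $J$ children of $\omega_{j-1}$. By Cauchy--Schwarz,
\[
\mathbb E\,\bar\rho\le\frac{\norm{d_j}\sqrt{NL}}{\tau\sqrt J}+\frac{N\norm{d_j}^2}{2\tau^2J}=O(L^{-1/2}).
\]

Next, apply (F3) with $\epsilon=L^{-1/2}$ to the columns of $\G_j$ below each node of level $j-1$. There are at most $J^m$ such nodes, and $J\epsilon^2=L^2$. With probability tending to $1$, the estimate therefore holds for all these nodes and all half-spaces at once. In particular, the empirical distribution function of the $x_v$ over the children of $\omega_{j-1}$ is within $L^{-1/2}$ of the standard normal one, although $u$ and $\omega_{j-1}$ depend on $\G_j$.

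Fix $A$ and $K$, and suppose $\alpha\le A$. The function $\chi(x)=\min\{K,e^{\alpha x-\alpha^2/2}\}$ is monotone with values in $[0,K]$. Its standard normal mean is at least $1-e^{A^2}/K$, because $\min\{K,Y\}\ge Y-Y^2/K$. Moreover,
\[
w_j(v)\ge\chi(x_v)-K|\rho_v|-K\one\{v\text{ is forbidden}\}.
\]
Averaging over the children, on the event just described,
\[
Z_j\ge1-e^{A^2}/K-K\big(L^{-1/2}+\bar\rho+J^{-1/2}\big).
\]
We choose $A$ large using Step 4, then $K$ large, and finally let $D\to\infty$. This gives $\mathbb Q(Z_j<1-\epsilon)\to0$ for every $\epsilon>0$. No estimate depends on the method, and \eqref{eq:identity} concludes.
\end{proof}

\subsection{End of the proof}

Given a randomized method, apply Lemma~\ref{lem:hide} for each value of its seed, and then Lemma~\ref{lem:gap}. With probability tending to $1$ over the instance and the seed, the instance is admissible and the error is at least $\delta/4=1/(256(n+1))$. Hence there is a fixed admissible instance on which this error is reached with probability at least $1/2$. By \eqref{eq:nnu}, the expected error is at least $1/(6144\,\nu)$. \qed

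\section{Proof of the Upper Bound in Theorem~\ref{th:main}}\label{app:upper}

We run gradient sliding \cite{LanGS} on the dual problem, with restarts and a preconditioner. The foreground is recovered by averaging atoms, as in the duality between subgradient and conditional gradient methods \cite{Bach}.

\subsection{Dual problem and preconditioners}

Let $s^*$ be a minimizer with $\norm{s^*}\le R$, and let $F^*=F(s^*)$. Define
\[
f(p):=\tfrac12\norm p^2_{\M}-\ip\y p,\qquad h_s(p):=\ip{\bPhi s}p-\lambda_1\norm s,\qquad h(p):=\max_{\norm s\le R}h_s(p).
\]
The maximum is attained at $0$, or at $R$ times a norming element of $\bPhi^*p$, which for measures can be taken to be a signed Dirac mass. Finding a maximizer $s$ and computing $\bPhi s$ takes two foreground calls.

With $p_s=\M^{-1}(\y-\bPhi s)$ and $p^*=p_{s^*}$, we have
\begin{equation}\label{eq:dual}
f(p)+h_s(p)=-F(s)+\tfrac12\norm{p-p_s}^2_{\M},\qquad F(s)-F^*\ge\tfrac12\norm{p_s-p^*}_{\M}^2 .
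\end{equation}
The identity follows by completing the square. The inequality follows by expanding the quadratic part of $F$ at $s^*$ and using first-order optimality.

Fix $t\in[1,\kappa]$ and a symmetric matrix $\W$ with $\frac12\M_t\preceq\W\preceq2\M_t$. We use three choices.
\begin{itemize}
\item[(a)] For $t=\kappa$, take $\W=\I$.
\item[(b)] For any $t$, take $\W^{-1}=\pi(\M_t)$, where $|1-x\pi(x)|\le\frac12$ on $[1,1+\kappa/t]$. Chebyshev iteration provides such a polynomial $\pi$ of degree $O(\sqrt{\kappa/t})$.
\item[(c)] For $t=1$, take $\W=\M$ and apply its inverse with one solve.
\end{itemize}
Set $\beta=2t$ and $\Gamma^2=2\varphi(t)R^2$. Then $\M\preceq\beta\W$ and $\W\preceq2\M$. In the norm $\norm\cdot_{\W}$, the function $f$ is $\beta$-smooth, while $h$ and the $h_s$ with $\norm s\le R$ are $\Gamma$-Lipschitz. Until \eqref{eq:stage}, unmarked norms on $\R^L$ are $\W$-norms.

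\subsection{One stage}

Let $I=\lceil\sqrt{320t}\,\rceil$, so that $160\beta\le I^2\le180\beta$, and let $A_i=i(i+1)/2$. A stage receives a point $p_0$ and an integer $k\ge1$, and sets $x_0=\bar p_0=w=p_0$. For $i=1,\dots,I$, it performs the following steps.
\begin{enumerate}
\item Compute $g_i=\nabla f\big((A_{i-1}\bar p_{i-1}+ix_{i-1})/A_i\big)$ with two background products.
\item Repeat $k$ times: find $s$ with $\norm s\le R$ and $h_s(w)=h(w)$, and replace $w$ by
\[
w^+:=\operatorname*{arg\,min}_x\ i\ip{g_i+\bPhi s}x+\beta\norm{x-x_{i-1}}^2+k\beta\norm{x-w}^2 .
\]
Each such \emph{inner step} applies $\W^{-1}$ once.
\item Let $x_i$ and $s_i$ be the averages of the $k$ values of $w^+$ and of $s$. Set $\bar p_i=(A_{i-1}\bar p_{i-1}+ix_i)/A_i$.
\end{enumerate}
The stage returns $\bar p=\bar p_I=\sum_iix_i/A_I$ and $\bar s=\sum_iis_i/A_I$.

Fix any $p\in\R^L$. The quadratic defining $w^+$ exceeds its minimum at $p$ by $(k+1)\beta\norm{p-w^+}^2$. We also have $h(w^+)\le h_s(w^+)+2\Gamma\norm{w^+-w}$. Since $2i\Gamma x-k\beta x^2\le i^2\Gamma^2/(k\beta)$ for real $x$, it follows that
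\begin{multline*}
i\big[\ip{g_i}{w^+-p}+h(w^+)-h_s(p)\big]+\beta\norm{w^+-x_{i-1}}^2+\beta\norm{p-w^+}^2\\
\le\beta\norm{p-x_{i-1}}^2+k\beta\big(\norm{p-w}^2-\norm{p-w^+}^2\big)+\frac{i^2\Gamma^2}{k\beta}.
\end{multline*}
The left-hand side is convex in $(w^+,s)$. Let $w_i$ be the value of $w$ after round $i$, and let $V_i=\norm{p-x_i}^2+\norm{p-w_i}^2$. Averaging over the inner steps gives
\[
i\big[\ip{g_i}{x_i-p}+h(x_i)-h_{s_i}(p)\big]+\beta\norm{x_i-x_{i-1}}^2\le\beta(V_{i-1}-V_i)+\frac{i^2\Gamma^2}{k\beta}.
\]
The point $\bar p_i$ differs from the point where $g_i$ is computed by $(i/A_i)(x_i-x_{i-1})$. Smoothness and convexity of $f$, with $i^2\le2A_i$, give
\[
A_if(\bar p_i)\le A_{i-1}f(\bar p_{i-1})+i\big[f(p)+\ip{g_i}{x_i-p}\big]+\beta\norm{x_i-x_{i-1}}^2 .
\]
We add the last two inequalities, sum over $i$, and use convexity again. As $A_I\ge80\beta$ and $\sum_ii^2\le IA_I$, we obtain
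\begin{equation}\label{eq:stage}
f(\bar p)+h(\bar p)-f(p)-h_{\bar s}(p)\le\frac1{40}\norm{p-p_0}_{\W}^2+\frac{180\,\Gamma^2}{kI}.
\end{equation}

Now take $p=p_{\bar s}$. By \eqref{eq:dual} and $h\ge h_{s^*}$, the left-hand side is at least
\[
e:=F(\bar s)-F^*+\tfrac12\norm{\bar p-p^*}^2_{\M}.
\]
Suppose that $\frac12\norm{p_0-p^*}_{\M}^2\le e'$. By \eqref{eq:dual} again,
\[
\norm{p_{\bar s}-p_0}_{\W}^2\le4\norm{p_{\bar s}-p^*}_{\M}^2+4\norm{p_0-p^*}_{\M}^2\le8e+8e'.
\]
Substituting in \eqref{eq:stage} yields
\begin{equation}\label{eq:rec}
e\le\frac{e'}4+\frac{225\,\Gamma^2}{kI}.
\end{equation}

\subsection{Restarts and budgets}

Start from $p_0=0$, for which $\frac12\norm{p^*}^2_{\M}\le F^*\le F(0)\le\frac12\varphi(1)R^2$. Run $m$ stages. The $j$-th uses $k=\lceil2^j/I\rceil$ and starts from the previous $\bar p$. By \eqref{eq:rec}, the last foreground has error at most
\[
901\,\varphi(t)R^2\,2^{-m}.
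\]
For $m=0$, the same bound holds for the output $0$. The run takes $O(2^m+m\sqrt t)$ inner steps and $O(m\sqrt t)$ gradients of $f$.

Given $0<K\le N_1$ and a large universal constant $C_1$, let $m$ be the largest nonnegative integer with $2^m\le K/C_1$, or $0$ if there is none. The error is $O(\varphi(t)R^2/K)$. Taking the constant in \eqref{eq:log} large enough ensures that $m\sqrt\kappa\le N_2/C_1$. It remains to match each term of \eqref{eq:nu} within the budgets.

\emph{Whitening by solves.} Use (c) with $K=\min\{N_1,N_3\}$. There are $O(K/C_1)$ foreground calls and solves, and $O(m)$ products.

\emph{Whitening by products.} If $N_2\ge\sqrt\kappa N_1$, the maximum in \eqref{eq:nu} is attained at $t=1$, and we take $K=N_1$. Otherwise, as $\varphi$ is nondecreasing, it is attained at some $t$ with $K:=N_2\sqrt{t/\kappa}\le N_1$, and then $m\sqrt t\le K/C_1$. In both cases, choice (b) takes $O(K/C_1)$ inner steps and $O(\sqrt{\kappa/t}\,K/C_1)=O(N_2/C_1)$ products.

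\emph{No decoupling.} If $N_1\le N_2$, this term is the value at $t=\kappa$ inside the maximum, so it is already covered. Otherwise use (a) with $K=N_1$. There are $O(N_1/C_1)$ inner steps and $O(m\sqrt\kappa)=O(N_2/C_1)$ products.

The constant term is matched by the output $0$. Choosing the largest of the four terms gives the error $O(\varphi(1)R^2/\nu)$. \qed

\end{document}
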